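\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\re}{Re}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
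\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\begin{frontmatter}
\title{The Space of Real Factorizations of a Positive Semidefinite Matrix Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q(x)$ be a real symmetric matrix polynomial of rank $r\ge1$ that is positive semidefinite on the real line. For every $k\ge0$ we study the space of all real polynomial solutions of
$$Q(x)=G(x)^TG(x)$$
that have $r+k$ rows and are normalized at one point. We prove that it is $O(k)$-equivariantly homeomorphic to a product with one term for each conjugate pair of non-real eigenvalues of $Q$, where each term depends only on $k$ and the partial multiplicities. The known criterion for a square factor says when this product is nonempty for $k=0$. If the non-real eigenvalues are simple, the space is a product of $(k-1)$-spheres, and the Gram spectrahedron of $Q$ is homeomorphic to an elliptope by a map that lowers every rank by $r$. For arbitrary multiplicities and $k\ge2$, the space is $(k-2)$-connected. The product formula comes from decoupling a modified algebraic Riccati equation with a semidefinite residual.
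\end{abstract}

\begin{keyword}
Positive semidefinite matrix polynomial \sep Matrix factorization \sep Algebraic Riccati equation \sep Gram spectrahedron \sep Elliptope
\MSC[2020] 47A68 \sep 15A24 \sep 14P25 \sep 46C20
\end{keyword}
\end{frontmatter}

\section{Introduction}

By the matrix Fej\'er--Riesz theorem \cite{Rosenblatt,DR}, an $n\times n$ matrix polynomial $Q(x)$ that is positive semidefinite on $\RR$ equals $G(x)^*G(x)$ for a square matrix polynomial $G(x)$ with complex coefficients. When $Q$ is real and one asks for
$$Q(x)=G(x)^TG(x)$$
with $G$ real, more rows may be needed. Choi, Lam and Reznick \cite{CLR} showed that $2n$ rows suffice. Blekherman, Plaumann, Sinn and Vinzant \cite{BPSV}, and Leep in unpublished work cited there, lowered this to $n+1$. Hanselka and Sinn \cite{HS} proved that if $\det Q\not\equiv0$, then $n$ rows suffice exactly when $\det Q$ is the square of a real polynomial. Gift and Woerdeman \cite{GW} gave a constructive proof of this criterion, and their paper is our starting point.

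Less is known about the set of all factors. Call $G$ and $UG$ equivalent when $U$ is a constant orthogonal matrix. For $\det Q\not\equiv0$, Hanselka and Sinn matched the classes of square factors of $Q$ with those of its Smith form \cite[Theorem 4.1]{HS}. For square-free $\det Q$, they matched the classes of factors with $n+1$ rows with the classes of representations of $\det Q$ as a sum of two squares \cite[Corollary 4.7]{HS}, which proved a count conjectured in \cite{BPSV}. If any number of rows is allowed, the classes form a convex set, the Gram spectrahedron of $Q$; see \cite{CPSV} for a survey. For general positive scalar polynomials, Scheiderer \cite{Scheiderer} showed that it has extreme points of all ranks in the Pataki range and computed the dimension of the set of extreme points of each such rank.

In this paper we treat every number of rows and every nonzero real positive semidefinite $Q$. Let $r$ be the rank of $Q$, and let $\cF_k(Q)$ be the set of factors with $r+k$ rows, normalized at one real point as in Definition~\ref{def:factor}. The orthogonal group $O(k)$ acts on the last $k$ rows. Let $\lambda^1,\dots,\lambda^s$ be the lists of partial multiplicities of the distinct eigenvalues of $Q$ in the open upper half-plane. Our main result, Theorem~\ref{thm:main}, is an $O(k)$-equivariant homeomorphism, smooth in both directions,
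\begin{equation}\tag{$*$}\label{eq:intro}
\cF_k(Q)\cong\Sigma_k(\lambda^1)\times\dots\times\Sigma_k(\lambda^s),
\qquad
\Sigma_k(\lambda):=\cF_k\big(\diag((1+x^2)^{\lambda_1},\dots,(1+x^2)^{\lambda_p})\big).
\end{equation}
Asking whether the right side is empty gives the criterion of \cite{HS,GW} when $k=0$ and the bound $n+1$ when $k=1$. We also obtain the following.
\begin{enumerate}[label=(\roman*)]
\item If the non-real eigenvalues are simple, then $\cF_k(Q)\cong(\Sph^{k-1})^s$. The Gram spectrahedron is then homeomorphic to the set of $s\times s$ correlation matrices by a map that lowers each rank by exactly $r$ (Corollary~\ref{cor:elliptope}). The $2^{s-1}$ classes counted in \cite{HS} correspond to the correlation matrices of rank one.
\item If $\det Q\not\equiv0$ and the non-real eigenvalues have geometric multiplicity one, then $\cF_k(Q)\cong\cF_k(\det Q)$ for all $k$ (Corollary~\ref{cor:det}). This extends \cite[Corollary 4.7]{HS} from one extra row to any number, and it allows repeated roots.
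\item For every $Q$ and $k\ge2$, the set of factors with $r+k$ rows is $(k-2)$-connected (Theorem~\ref{thm:conn}). In particular, any two factors with $r+2$ rows are joined by a path of factors.
\end{enumerate}
To our knowledge, the product formula for general $k$ and the homeomorphism in (i) are new even for scalar polynomials.

Gift and Woerdeman obtain a square factor from a skew-symmetric solution of $XSX-XR+R^TX+P=0$. We show that the factors with $k$ extra rows are the solutions $(X,W)$ of
\begin{equation}\tag{$**$}\label{eq:introric}
XSX-XR+R^TX+P=W^TW,
\end{equation}
where $X$ is skew-symmetric and $W$ has $k$ rows. This parallels the classical link between nonsquare spectral factors and the usual Riccati inequality (see, e.g., \cite{LMP}). For $k=0$ the solutions are invariant subspaces, which split along root subspaces. For $k>0$ the subspaces need not be invariant, and that splitting is lost. We replace it by moving the eigenvalues infinitely far apart and carrying the solutions along by a flow, using the path method of Moser \cite{Moser}. The solution sets can be singular, so the work lies in finding vector fields that stay smooth at the singular points.

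Section~\ref{sec:riccati} shows that, in the cases we need, the solution set of \eqref{eq:introric} depends only on Jordan data, and Section~\ref{sec:decouple} decouples it. Section~\ref{sec:poly} connects the equation with matrix polynomials, and Section~\ref{sec:main} proves \eqref{eq:intro}. Connectivity is the subject of Section~\ref{sec:conn}, and Section~\ref{sec:examples} contains examples.

\section{A Modified Riccati Equation with a Semidefinite Residual}\label{sec:riccati}

Throughout, $k\ge0$ is an integer and $O(0)$ is the trivial group. For subsets $\mathcal A,\mathcal B$ of manifolds on which $O(k)$ acts, we write $\mathcal A\cong\mathcal B$ if there is an $O(k)$-equivariant bijection between them such that both it and its inverse are locally restrictions of smooth maps. The action on a product is diagonal.

For real $d\times d$ matrices $P,R,S$ with $P$ and $S$ symmetric, put
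\begin{equation}\label{eq:M}
\cR(X)=XSX-XR+R^TX+P,\qquad
M=\begin{bmatrix}R&-S\\P&R^T\end{bmatrix},\qquad
H=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\end{equation}
The matrix $HM$ is symmetric, and so is $\cR(X)$ when $X^T=-X$. We study the set
$$\cS_k(M)=\{(X,W)\in\RR^{d\times d}\times\RR^{k\times d}:\ X^T=-X,\ \cR(X)=W^TW\},$$
on which $U\in O(k)$ acts by $W\mapsto UW$. Our first aim is to describe it without coordinates.

\begin{defn}
A \emph{pair} $(M,h)$ consists of a nondegenerate symmetric bilinear form $h$ on a real space $V$ of dimension $2d$ and an operator $M$ on $V$ with $h(Mu,v)=h(u,Mv)$. Consider the manifold of all $(L,w)$, where $L\subset V$ is a subspace of dimension $d$ and $w:L\to\RR^k$ is linear. We let $\cL_k(M,h)$ be the subset defined by
$$h(u,v)=0,\qquad h(Mu,v)=\langle wu,wv\rangle\qquad\text{for all }u,v\in L.$$
\end{defn}

Subspaces that are neutral for one form and have bounded rank for a second one also occur in Ramanan's work on bundles over hyperelliptic curves \cite{Ramanan}. The next proof adapts \cite[Lemma 2.9]{GW}, where $L$ is assumed to be invariant. We identify $H$ with the form $u^THv$. Recall that $(R,S)$ is controllable if and only if $\ker S$ contains no nonzero $R^T$-invariant subspace.

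\begin{prop}\label{prop:graph}
If $S\ge0$ and $(R,S)$ is controllable, then $\cS_k(M)\cong\cL_k(M,H)$.
\end{prop}
\begin{proof}
To $X\in\RR^{d\times d}$ and $W\in\RR^{k\times d}$ assign the graph $L=\{(y,Xy):y\in\RR^d\}$ and the map $w(y,Xy)=Wy$. This is a chart of the manifold of all $(L,w)$. The form $H$ vanishes on $L$ exactly when $X^T=-X$, and then
$$\begin{bmatrix}I&X^T\end{bmatrix}HM\begin{bmatrix}I\\X\end{bmatrix}=\cR(X).$$
It therefore suffices to prove that $L$ is a graph whenever $(L,w)\in\cL_k(M,H)$.

Let $\cK=\{y:(0,y)\in L\}$ and take $u=(0,y)\in L$. Then $\|wu\|^2=u^THMu=-y^TSy$, so $Sy=0$ and $wu=0$. Consequently $v^THMu=0$ for all $v\in L$. Since $L$ is its own $H$-orthogonal complement, $Mu=(0,R^Ty)$ belongs to $L$. Thus $\cK$ is an $R^T$-invariant subspace of $\ker S$, and $\cK=\{0\}$.
\end{proof}

Under an inertia condition, real eigenvalues do not affect $\cL_k(M,h)$.

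\begin{defn}
A pair on a space of dimension $2d$ is \emph{balanced} if, for every $t\in\RR$, the form $h_t(u,v)=h((M-tI)u,v)$ has exactly $d$ negative squares.
\end{defn}

\begin{lem}\label{lem:real}
Let $(M,h)$ be balanced. There is a pair $(M',h')$ with $\cL_k(M,h)\cong\cL_k(M',h')$ such that $M'$ has no real eigenvalues and has the same Jordan blocks as $M$ at each non-real eigenvalue.
\end{lem}
\begin{proof}
We use induction on $d$. Suppose $Mu=\mu u$ with $\mu\in\RR$ and $u\ne0$. The $h$-orthogonal complement $u^\perp$ is $M$-invariant.

First, $h(u,u)=0$. Otherwise $V=\RR u\oplus u^\perp$, and this sum is orthogonal for every $h_t$. The $d$ negative squares of $h_\mu$ then lie in $u^\perp$ and persist for $t$ near $\mu$. As $h_t(u,u)=(\mu-t)h(u,u)$, there would be one more on one side of $\mu$, which is impossible.

Hence $M$ and $h$ induce a pair $(M',h')$ on $V'=u^\perp/\RR u$. Since $M$ acts as $\mu$ on $\RR u$ and on $V/u^\perp$, the non-real Jordan blocks are unchanged. We claim that the new pair is balanced. For $t\ne\mu$, the vector $u$ is $h_t$-neutral and its $h_t$-orthogonal complement is the hyperplane $u^\perp$. So $h_t$ is the orthogonal sum of $h'_t$ and a plane of signature $(1,1)$, and $h'_t$ has $d-1$ negative squares. By continuity $h'_\mu$ has at most $d-1$. It has at least $d-1$, because an $h_\mu$-negative definite subspace $N$ of dimension $d$ does not contain $u$ and meets $u^\perp$ in dimension at least $d-1$.

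Now let $(L,w)\in\cL_k(M,h)$. The form $h_\mu$ equals $\langle w\,\cdot,w\,\cdot\rangle$ on $L$, and $u$ lies in its radical. Thus $h_\mu$ is nonnegative on $L+\RR u$, so this subspace meets $N$ trivially and has dimension at most $d$. It follows that $u\in L\subset u^\perp$ and $wu=0$. Passing from $L$ to $L/\RR u$ gives $\cL_k(M,h)\cong\cL_k(M',h')$, the inverse being given by taking preimages. The induction hypothesis applies to $(M',h')$.
\end{proof}

The canonical form of a pair carries signs only at real eigenvalues. We use it in the following form.

\begin{thm}[{\cite[Theorem 2.6.1]{LR}}]\label{thm:canonical}
Let $(M,h)$ and $(M',h')$ be pairs such that $M$ and $M'$ are similar and have no real eigenvalues. Then there is a real linear isomorphism $T$ with $TM=M'T$ and $h'(Tu,Tv)=h(u,v)$.
\end{thm}

Such a $T$ gives $\cL_k(M,h)\cong\cL_k(M',h')$, so we are free to choose convenient models.

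\begin{defn}
The matrix $M$ in \eqref{eq:M} is of \emph{standard type} if $R=R^T$ and $S>0$.
\end{defn}

In this case $(R,S)$ is controllable, and taking traces gives
\begin{equation}\label{eq:trace}
\tr(X^TSX)+\tr(W^TW)=\tr P\qquad\text{for }(X,W)\in\cS_k(M).
\end{equation}
Let $\lambda=(\lambda_1,\dots,\lambda_p)$ be a list of positive integers, with sum $|\lambda|$. Every complex square matrix is similar to a symmetric one \cite[Section 4.4]{HJ}. After scaling, we can therefore choose a complex symmetric nilpotent $N$ with Jordan block sizes $\lambda$ and operator norm less than $1$. Write $iI+N=\alpha+i\beta$ with $\alpha,\beta$ real symmetric. Then $\beta>0$, so
\begin{equation}\label{eq:model}
M_\lambda=\begin{bmatrix}\alpha&-\beta\\\beta&\alpha\end{bmatrix}
\end{equation}
is of standard type. It is similar to $(\alpha+i\beta)\oplus(\alpha-i\beta)$, so its eigenvalues are $\pm i$, each with Jordan block sizes $\lambda$.

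\section{Decoupling the Equation}\label{sec:decouple}

In this section we show that the solution set of a block diagonal equation is a product, provided the spectra of the blocks can be moved apart. We begin with the version of the path method that we need. It makes no regularity assumption on the zero sets.

\begin{lem}\label{lem:flow}
Let $O(k)$ act orthogonally on a Euclidean space, and let $\cU$ be an invariant open subset. Let $\Phi:[a,b]\times\cU\to\RR^N$ be smooth and $O(k)$-invariant, with compact zero set. Suppose there are a smooth vector field $\xi(t,y)$ and a smooth matrix function $\Theta(t,y)$ with
\begin{equation}\label{eq:flow}
\partial_t\Phi+D_y\Phi[\xi]=\Theta\Phi.
\end{equation}
Then $\{y:\Phi(a,y)=0\}\cong\{y:\Phi(b,y)=0\}$.
\end{lem}
\begin{proof}
For $U\in O(k)$, equation \eqref{eq:flow} also holds with $U^{-1}\xi(t,Uy)$ and $\Theta(t,Uy)$. By averaging over $U$ we may assume that $\xi$ is equivariant. Along a solution of $\dot y=\xi(t,y)$, the function $\Phi(t,y(t))$ satisfies a homogeneous linear differential equation. Hence a solution that meets the zero set stays in it, and by compactness it exists on all of $[a,b]$. The flows from $a$ to $b$ and from $b$ to $a$ are smooth on their open domains, and they restrict to the required inverse bijections.
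\end{proof}

The vector fields will be built from an observability matrix. For arbitrary $X=-X^T\in\RR^{d\times d}$ and $W\in\RR^{k\times d}$, set
$$\Phi(X,W)=\cR(X)-W^TW,\qquad A=R-SX,\qquad
\cO=\begin{bmatrix}W\\WA\\\vdots\\WA^{d-1}\end{bmatrix}.$$
Let $\cC$ be the Kronecker product of the companion matrix of the characteristic polynomial of $A$ with $I_k$, with its identity blocks above the diagonal. Let $e=\begin{bmatrix}I_k&0&\cdots&0\end{bmatrix}$. By the Cayley--Hamilton theorem,
\begin{equation}\label{eq:CH}
\cO A=\cC\cO,\qquad WA^a=e\cC^a\cO\quad(a\ge0).
\end{equation}

\begin{lem}\label{lem:fields}
For each symmetric $K\in\RR^{kd\times kd}$ there are a vector field $\xi_K=(\dot X,\dot W)$, with $\dot X$ skew-symmetric, and a matrix function $\Lambda_K$ such that
$$D\Phi[\xi_K]=\cO^TK\cO,\qquad D\cO[\xi_K]=\Lambda_K\cO.$$
Both $\xi_K$ and $\Lambda_K$ are linear in $K$ and polynomial in $X,W,R,S$.
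\end{lem}
\begin{proof}
The matrices $e\cC^a$ with $0\le a<d$ are the block rows of the identity. So $\frac12K=\sum_{a<d}(e\cC^a)^TK_a$, where $K_a=\frac12e\cC^aK$. Define
$$Z=\sum_{a=1}^{d-1}\sum_{j=0}^{a-1}(\cC^T)^{a-1-j}e^TK_a\cC^j,\qquad
\Delta=Z-Z^T,\qquad E=-\sum_{a=0}^{d-1}K_a\cC^a.$$
Telescoping gives $\cC^TZ-Z\cC=\frac12K+e^TE$. Adding the transpose, we get
\begin{equation}\label{eq:tele}
\cC^T\Delta-\Delta\cC-e^TE-E^Te=K.
\end{equation}
Put $\dot X=\cO^T\Delta\cO$ and $\dot W=E\cO$. Since $A^T=R^T+XS$,
$$D\Phi[\xi_K]=A^T\dot X-\dot XA-W^T\dot W-\dot W^TW,$$
which equals $\cO^TK\cO$ by \eqref{eq:CH} and \eqref{eq:tele}. The derivative of $A$ along $\xi_K$ is $-S\cO^T\Delta\cO$. Hence the derivative of $WA^a$ is
$$\Big(E\cC^a-\sum_{j=0}^{a-1}WA^jS\cO^T\Delta\,\cC^{a-1-j}\Big)\cO,$$
and the expressions in parentheses are the block rows of $\Lambda_K$.
\end{proof}

We can now prove the decoupling theorem.

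\begin{thm}\label{thm:decouple}
For $j=1,2$, let $M_j$ be of standard type with coefficients $P_j,R_j,S_j$. Let $M(t)$ be the matrix \eqref{eq:M} with coefficients
$$P=P_1\oplus P_2,\qquad R=R_1\oplus(R_2+tI),\qquad S=S_1\oplus S_2.$$
If $M_1$ and $M_2+tI$ have no common eigenvalue for any $t\ge0$, then
$$\cS_k(M(0))\cong\cS_k(M_1)\times\cS_k(M_2).$$
\end{thm}
\begin{proof}
\emph{Step 1: $\cS_k(M(0))\cong\cS_k(M(t_1))$ for every $t_1>0$.}
Let $\Phi(t,X,W)=\cR(X)-W^TW$ be formed with the coefficients of $M(t)$. By \eqref{eq:trace}, its zero set over $[0,t_1]$ is compact. With $\Pi=0\oplus I$ we have $\partial_t\Phi=\Pi X-X\Pi$.

Let $d$ be the size of $P$. Let $q_t$ be the real polynomial of degree less than $2d$ that is $0$ modulo the characteristic polynomial of $M_1$ and $1$ modulo that of $M_2+tI$. These two polynomials are coprime, so $q_t$ exists, is unique, and depends smoothly on $t$. Up to a permutation of the coordinates, $M(t)$ is $M_1\oplus(M_2+tI)$. Hence $q_t(M(t))=\Pi\oplus\Pi$. Put
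$$T=\begin{bmatrix}I&0\\X&I\end{bmatrix},\qquad
M'=T^{-1}M(t)T=\begin{bmatrix}A&-S\\\cR(X)&A^T\end{bmatrix},\qquad
M''=\begin{bmatrix}A&-S\\W^TW&A^T\end{bmatrix}.$$
Writing $(\cdot)_{21}$ for the lower left block, we find
$$q_t(M')_{21}=\big(T^{-1}(\Pi\oplus\Pi)T\big)_{21}=\Pi X-X\Pi=\partial_t\Phi.$$

The lower left block of a power of $M''$ is a sum of products of blocks of $M''$. Each product contains $W^TW$, with only factors $A^T$ to the left of the first occurrence and only factors $A$ to the right of the last. It therefore has the form $(WA^a)^TZ(WA^b)$, with $Z$ polynomial in $t,X,W$. By \eqref{eq:CH},
$$q_t(M'')_{21}=\cO^TK\cO$$
for a smooth matrix function $K(t,X,W)$. The left side is symmetric, because it is a diagonal block of the symmetric matrix $Hq_t(M'')$. So we may take $K$ symmetric. The field $\xi=-\xi_K$ of Lemma~\ref{lem:fields} then satisfies
$$\partial_t\Phi+D\Phi[\xi]=\big(q_t(M')-q_t(M'')\big)_{21}.$$
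The only nonzero block of $M'-M''$ is $\Phi$, and $(M')^l-(M'')^l=\sum_{a<l}(M')^a(M'-M'')(M'')^{l-1-a}$. Thus the right side is linear in $\Phi$ with smooth coefficients, and Lemma~\ref{lem:flow} applies.

\emph{Step 2: $\cS_k(M(1/\eps))\cong\cS_k(M_1)\times\cS_k(M_2)$ for small $\eps>0$.}
Write
$$X=\begin{bmatrix}X_1&Y\\-Y^T&X_2\end{bmatrix},\qquad W=\begin{bmatrix}W_1&W_2\end{bmatrix},\qquad y=(X_1,W_1,X_2,W_2).$$
Let $\Phi_j,A_j,\cO_j,\cC_j,e_j$ be formed from $X_j,W_j$ and the coefficients of $M_j$. They do not depend on $\eps$. The equation for $\cS_k(M(1/\eps))$ has the three blocks
\begin{equation}\label{eq:blocks}
\Phi_1=YS_2Y^T,\qquad \Phi_2=Y^TS_1Y,\qquad A_1^TY-YA_2-\eps^{-1}Y=W_1^TW_2.
\end{equation}
Consider the compact set
$$\cK=\Big\{y:\ \sum_{j=1}^2\big(\tr(X_j^TS_jX_j)+\tr(W_j^TW_j)\big)\le\tr P\Big\}.$$
By \eqref{eq:trace}, it contains $\cS_k(M_1)\times\cS_k(M_2)$ and the $y$-part of every solution of \eqref{eq:blocks}. Let $\cU$ be an open ball about the origin that contains $\cK$.

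Define linear maps $\cT(Y)=A_1^TY-YA_2$ and $\widetilde\cT(N)=\cC_1^TN-N\cC_2$. By \eqref{eq:CH}, we have $\cT(\cO_1^TN\cO_2)=\cO_1^T\widetilde\cT(N)\cO_2$. Choose $\eps_0>0$ so that $I-\eps\cT$ and $I-\eps\widetilde\cT$ are invertible on $[0,\eps_0]\times\overline{\cU}$. For $0<\eps\le\eps_0$ and $y\in\cU$, the last equation in \eqref{eq:blocks} has the unique solution
$$Y=\cO_1^TN\cO_2,\qquad N=-\eps(I-\eps\widetilde\cT)^{-1}(e_1^Te_2).$$
This $Y$ is $O(k)$-invariant, since $W_1^TW_2$ is. The first two equations become $\widetilde\Phi=(\widetilde\Phi_1,\widetilde\Phi_2)=0$, where
$$\widetilde\Phi_j(\eps,y)=\Phi_j-\cO_j^TB_j\cO_j,\qquad
B_1=N\cO_2S_2\cO_2^TN^T,\qquad B_2=N^T\cO_1S_1\cO_1^TN.$$
The matrices $B_j$ are symmetric, are smooth on $[0,\eps_0]\times\overline{\cU}$, and vanish identically at $\eps=0$. The zero set of $\widetilde\Phi(\eps,\cdot)$ in $\cU$ is $\cong\cS_k(M(1/\eps))$ for $\eps>0$, and it equals $\cS_k(M_1)\times\cS_k(M_2)$ for $\eps=0$. All these sets lie in $\cK$, so the zero set of $\widetilde\Phi$ is compact.

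For a pair $K=(K_1,K_2)$ of symmetric matrices, let $\xi_K=(\xi_{K_1},\xi_{K_2})$. The two identities in Lemma~\ref{lem:fields} give
$$\partial_\eps\widetilde\Phi_j+D_y\widetilde\Phi_j[\xi_K]=\cO_j^T\big(J_j(K)-\partial_\eps B_j\big)\cO_j,$$
where
$$J_j(K)=K_j-\Lambda_{K_j}^TB_j-B_j\Lambda_{K_j}-D_yB_j[\xi_K].$$
The map $J=(J_1,J_2)$ is a linear operator on pairs of symmetric matrices. It depends smoothly on $(\eps,y)$ and is the identity at $\eps=0$. After decreasing $\eps_0$, it is invertible on $[0,\eps_0]\times\overline{\cU}$. With $K=J^{-1}(\partial_\eps B_1,\partial_\eps B_2)$, the field $\xi_K$ satisfies \eqref{eq:flow} for $\widetilde\Phi$ with $\Theta=0$. Lemma~\ref{lem:flow} completes Step 2, and Step 1 with $t_1=1/\eps_0$ completes the proof.
\end{proof}

\section{Matrix Polynomials and Their Factors}\label{sec:poly}

We now relate the sets $\cS_k(M)$ to factorizations. Let $Q(x)=\sum_{j=0}^{2m}Q_jx^j$ be a nonzero real symmetric $n\times n$ matrix polynomial of degree $2m$ that is positive semidefinite on $\RR$.

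\begin{defn}
The \emph{rank} $r$ of $Q$ is its rank over $\RR(x)$, and $Q$ is \emph{regular} if $r=n$. The \emph{eigenvalues} of $Q$ are the complex roots of the $r$ nonzero entries of its Smith form. The \emph{partial multiplicities} of an eigenvalue are the positive orders to which these entries vanish there. Their number is the \emph{geometric multiplicity} and their sum is the \emph{algebraic multiplicity}. The eigenvalue is \emph{simple} if this sum is $1$.
\end{defn}

\begin{defn}\label{def:factor}
A \emph{factor} of $Q$ is a real matrix polynomial $G$ with $G^TG=Q$. Fix $x_0\in\RR$ with $\rank Q(x_0)=r$, and fix $C\in\RR^{r\times n}$ with $C^TC=Q(x_0)$. The set of \emph{normalized factors} with $r+k$ rows is
$$\cF_k(Q)=\left\{G\in\RR[x]^{(r+k)\times n}:\ G^TG=Q,\ G(x_0)=\begin{bmatrix}C\\0\end{bmatrix}\right\}.$$
A matrix $U\in O(k)$ acts by $G\mapsto(I_r\oplus U)G$.
\end{defn}

The squares of the entries of a factor add up to $\tr Q$. Hence every factor has degree at most $m$, and $\cF_k(Q)$ is compact. Write $G=\mathbf G\Psi$, where $\mathbf G=\begin{bmatrix}G_0&\cdots&G_m\end{bmatrix}$ and $\Psi=\begin{bmatrix}I_n&xI_n&\cdots&x^mI_n\end{bmatrix}^T$. The \emph{Gram spectrahedron} of $Q$ is the set of real symmetric matrices
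$$\Gram(Q)=\{F\ge0:\ \Psi^TF\Psi=Q\}.$$
The following standard observation shows that nothing is lost by normalizing.

\begin{lem}\label{lem:gram}
Each equivalence class of factors with $r+k$ rows meets $\cF_k(Q)$ in exactly one orbit. The map $G\mapsto\mathbf G^T\mathbf G$ induces a homeomorphism
$$\cF_k(Q)/O(k)\longrightarrow\{F\in\Gram(Q):\rank F\le r+k\}.$$
If $\rank\mathbf G^T\mathbf G=r+\rho$, then the stabilizer of $G$ is isomorphic to $O(k-\rho)$.
\end{lem}
\begin{proof}
Real matrices $Y,Z$ of the same size satisfy $Y^TY=Z^TZ$ if and only if $Z=UY$ with $U$ orthogonal. Thus every factor is equivalent to a normalized one, and two factors are equivalent exactly when they have the same $\mathbf G^T\mathbf G$. If $G$ and $UG$ are both normalized, then $U\in I_r\oplus O(k)$, because $C$ has full row rank. Every $F\in\Gram(Q)$ of rank at most $r+k$ equals $\mathbf G^T\mathbf G$ for some $\mathbf G$ with $r+k$ rows. So the induced map is a continuous bijection from a compact space to a Hausdorff space. Finally, the stabilizer is the orthogonal group of the orthogonal complement of the column space of $\mathbf G$.
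\end{proof}

\begin{lem}\label{lem:normalize}
There is a real positive semidefinite $r\times r$ matrix polynomial $\widehat Q$ with $\widehat Q(0)=I$ and $\cF_k(Q)\cong\cF_k(\widehat Q)$, where the second set is normalized at $0$ with $C=I$. Its eigenvalues are those of $Q$ shifted by $-x_0$, with the same partial multiplicities.
\end{lem}
\begin{proof}
The Smith form provides a real unimodular $V(x)$ such that the last $n-r$ columns of $QV$ vanish. By symmetry, $V^TQV=\widetilde Q\oplus0$. A real vector of length zero is zero, so the factors of $Q$ are given by $GV=\begin{bmatrix}\widetilde G&0\end{bmatrix}$ with $\widetilde G$ a factor of $\widetilde Q$. In the same way $CV(x_0)=\begin{bmatrix}\widetilde C&0\end{bmatrix}$, and $\widetilde C$ is invertible. Take $\widehat Q(x)=\widetilde C^{-T}\widetilde Q(x+x_0)\widetilde C^{-1}$ and send $G$ to $\widetilde G(x+x_0)\widetilde C^{-1}$.
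\end{proof}

For the rest of this section, assume that $x_0=0$, $Q_0=C=I_n$ and $m\ge1$, and put $d=mn$. We use the coefficients introduced in \cite[Section 4]{GW}. Let $F_0$ be the symmetric block tridiagonal matrix with diagonal blocks $Q_0,Q_2,\dots,Q_{2m}$ and off-diagonal blocks $\frac12Q_1,\frac12Q_3,\dots,\frac12Q_{2m-1}$, so that $\Psi^TF_0\Psi=Q$. Let $E_0=\begin{bmatrix}I_d&0\end{bmatrix}$ and $E_1=\begin{bmatrix}0&I_d\end{bmatrix}$ have $d+n$ columns. Split off the first $n$ columns to write
$$F_0=\begin{bmatrix}I_n&\Gamma\\\Gamma^T&\Gamma'\end{bmatrix},\qquad E_0=\begin{bmatrix}B&A_0\end{bmatrix}.$$
Let $M_Q$ be the matrix \eqref{eq:M} with
$$P=\Gamma'-\Gamma^T\Gamma,\qquad R=A_0-B\Gamma,\qquad S=BB^T.$$
Here $A_0$ is the block shift and $\begin{bmatrix}B&A_0B&\cdots&A_0^{m-1}B\end{bmatrix}=I_d$. Since feedback preserves controllability, $(R,S)$ is controllable.

\begin{lem}[{\cite[Lemma 3.7]{GW}}]\label{lem:lin}
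The pencil $xI-M_Q$ is a linearization of $\rev Q(x)=x^{2m}Q(1/x)$. In particular, for $z\ne0$ the Jordan block sizes of $M_Q$ at $1/z$ are the partial multiplicities of $Q$ at $z$.
\end{lem}

\begin{prop}\label{prop:factorriccati}
We have $\cF_k(Q)\cong\cS_k(M_Q)$, and the pair $(M_Q,H)$ is balanced.
\end{prop}
\begin{proof}
For skew-symmetric $X$, the matrix $E_0^TXE_1-E_1^TXE_0$ is symmetric. It is in the kernel of $F\mapsto\Psi^TF\Psi$, because $E_1\Psi=xE_0\Psi$. If it is zero, then the $n\times n$ blocks of $X$ satisfy $X_{a,b-1}=X_{a-1,b}$ for $0\le a,b\le m$, where blocks with an index outside $\{0,\dots,m-1\}$ are zero. This forces $X=0$. The map $F\mapsto\Psi^TF\Psi$ is onto the symmetric matrix polynomials of degree at most $2m$, so its kernel has dimension
$$\binom{d+n+1}{2}-(2m+1)\binom{n+1}{2}=\binom d2.$$
Hence every symmetric solution of $\Psi^TF\Psi=Q$ is, for a unique skew-symmetric $X$,
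$$F_X=F_0+E_0^TXE_1-E_1^TXE_0=\begin{bmatrix}I&\Gamma+B^TX\\\Gamma^T-XB&\Gamma'+A_0^TX-XA_0\end{bmatrix}.$$
A normalized factor has a coefficient matrix of the form $\mathbf G=\left[\begin{smallmatrix}I&Z\\0&W\end{smallmatrix}\right]$. The equation $\mathbf G^T\mathbf G=F_X$ says that $Z=\Gamma+B^TX$ and
$$W^TW=\Gamma'+A_0^TX-XA_0-Z^TZ=\cR(X).$$
This gives an equivariant bijection that is polynomial in both directions.

For the second claim, fix $t\in\RR$ and put $E=E_0-tE_1$, which has rank $d$. In the matrix
$$\begin{bmatrix}F_0&E^T\\E&0\end{bmatrix}
=\begin{bmatrix}I_n&\Gamma&B^T\\\Gamma^T&\Gamma'&A_0^T-tI\\B&A_0-tI&0\end{bmatrix},$$
the Schur complement of $I_n$ is $H(M_Q-tI)$. So these two matrices have equally many negative eigenvalues. Now decompose $\RR^{d+n}$ as $\ker E$ plus a complement. The complement and the last $d$ coordinates give a principal submatrix $\left[\begin{smallmatrix}*&\widetilde E^T\\\widetilde E&0\end{smallmatrix}\right]$ with $\widetilde E$ invertible. This submatrix has signature $(d,d)$. The upper left block of its inverse is zero, so its Schur complement is the restriction of $F_0$ to $\ker E$. The vectors in $\ker E$ are $v=(t^mc,\dots,tc,c)$ with $c\in\RR^n$, and $v^TF_0v=c^T\rev Q(t)c\ge0$. Hence there are exactly $d$ negative eigenvalues.
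\end{proof}

\section{All Real Factorizations of a Positive Semidefinite Matrix Polynomial}\label{sec:main}

We have now collected what is needed for the product formula. For a list $\lambda=(\lambda_1,\dots,\lambda_p)$ of positive integers, set
$$D_\lambda(x)=\diag\big((1+x^2)^{\lambda_1},\dots,(1+x^2)^{\lambda_p}\big),\qquad\Sigma_k(\lambda)=\cF_k(D_\lambda),$$
normalized with $x_0=0$ and $C=I_p$. An empty product of spaces is a point.

\begin{thm}\label{thm:main}
Let $Q(x)$ be a nonzero real symmetric matrix polynomial that is positive semidefinite on $\RR$. Let $z_1,\dots,z_s$ be its distinct eigenvalues in the open upper half-plane, and let $\lambda^j$ be the list of partial multiplicities of $z_j$. Then for every $k\ge0$ and every choice of normalization,
$$\cF_k(Q)\cong\Sigma_k(\lambda^1)\times\dots\times\Sigma_k(\lambda^s).$$
\end{thm}
\begin{proof}
By Lemma~\ref{lem:normalize} we may assume that $x_0=0$ and $Q(0)=C=I$. If $Q$ is constant, both sides are a point. Otherwise, Propositions~\ref{prop:factorriccati} and~\ref{prop:graph} and Lemma~\ref{lem:real} give
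$$\cF_k(Q)\cong\cS_k(M_Q)\cong\cL_k(M_Q,H)\cong\cL_k(M',h'),$$
where $M'$ has no real eigenvalues and has the non-real Jordan blocks of $M_Q$. Write $1/\bar z_j=a_j+ib_j$, so that $b_j>0$, and number the eigenvalues so that $a_1\le\dots\le a_s$. By Lemma~\ref{lem:lin}, the eigenvalues of $M'$ are $a_j\pm ib_j$, with block sizes $\lambda^j$. If $s=0$, then $M'$ acts on the zero space and we are done.

For $s\ge1$, put $M_j=a_jI+b_jM_{\lambda^j}$, with $M_{\lambda^j}$ as in \eqref{eq:model}. Let $M^{(l)}$ be the matrix \eqref{eq:M} whose coefficients are the direct sums of those of $M_1,\dots,M_l$. All these matrices are of standard type, and $M^{(s)}$ is similar to $M'$. By Theorem~\ref{thm:canonical} and Proposition~\ref{prop:graph},
$$\cF_k(Q)\cong\cL_k(M^{(s)},H)\cong\cS_k(M^{(s)}).$$
The matrices $M^{(l-1)}$ and $M_l+tI$ have no common eigenvalue for $t\ge0$. For $t=0$ this holds because the $z_j$ are distinct, and for $t>0$ because the real parts differ. Theorem~\ref{thm:decouple} gives $\cS_k(M^{(l)})\cong\cS_k(M^{(l-1)})\times\cS_k(M_l)$ for $l=2,\dots,s$.

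The function $\cR$ of $M_j$ is $b_j$ times that of $M_{\lambda^j}$, so rescaling $W$ gives $\cS_k(M_j)\cong\cS_k(M_{\lambda^j})$. We conclude that
$$\cF_k(Q)\cong\cS_k(M_{\lambda^1})\times\dots\times\cS_k(M_{\lambda^s}).$$
For $Q=D_\lambda$ this reads $\Sigma_k(\lambda)\cong\cS_k(M_\lambda)$, and the theorem follows.
\end{proof}

To apply the theorem, we record three facts about the terms of the product. Let $\Sph^{k-1}$ be the unit sphere in $\RR^k$, which is empty for $k=0$.

\begin{lem}\label{lem:local}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\Sigma_k(\lambda)$ is empty if and only if $k=0$ and $|\lambda|$ is odd.
\item $\Sigma_k((1))\cong\Sph^{k-1}$.
\item $\Sigma_1((\ell))\cong\{0,1,\dots,\ell\}$, where $-1\in O(1)$ acts by $a\mapsto\ell-a$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $k=0$, then $(\det G)^2=(1+x^2)^{|\lambda|}$, so $|\lambda|$ must be even. For the converse, multiplying columns by powers of $1+x^2$ reduces us to diagonal entries $1$ and $1+x^2$. Each pair of entries $1+x^2$ is produced by the block $\left[\begin{smallmatrix}1&x\\-x&1\end{smallmatrix}\right]$. If $|\lambda|$ is odd, one entry is left over, and it is produced by the column $(1,x)^T$ using one extra row.

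(ii) Comparing coefficients shows that the normalized factors of $1+x^2$ are the columns $\left[\begin{smallmatrix}1\\xu\end{smallmatrix}\right]$ with $u\in\Sph^{k-1}$.

(iii) By unique factorization in $\CC[x]$, the normalized solutions of $g_1^2+g_2^2=(1+x^2)^\ell$ are given by $g_1+ig_2=(1+ix)^a(1-ix)^{\ell-a}$ with $0\le a\le\ell$.
\end{proof}

By part (i), $Q$ always has a factor with $r+1$ rows, and it has one with $r$ rows exactly when all non-real eigenvalues have even algebraic multiplicity. For regular $Q$ we have $\det Q\ge0$ on $\RR$, so this condition says that $\det Q$ is a square. Thus Theorem~\ref{thm:main} contains the existence results of \cite{BPSV,HS,GW} quoted in the introduction.

Part (ii) settles the case of simple eigenvalues. The \emph{elliptope} $\mathrm{Ell}_s$ is the set of real positive semidefinite $s\times s$ matrices with all diagonal entries equal to $1$.

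\begin{cor}\label{cor:elliptope}
Let $Q$ be as in Theorem~\ref{thm:main}, of rank $r$, with $2s\ge2$ non-real eigenvalues, all of them simple. Then
$$\cF_k(Q)\cong(\Sph^{k-1})^s\qquad\text{for every }k\ge0.$$
Moreover, there is a homeomorphism $\kappa:\Gram(Q)\to\mathrm{Ell}_s$ with $\rank\kappa(F)=\rank F-r$ for all $F$.
\end{cor}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:local}(ii). Now take $k\ge\max\{s,(m+1)n\}$. By Lemma~\ref{lem:gram}, $\cF_k(Q)/O(k)$ is homeomorphic to $\Gram(Q)$. In the same way, $(u_1,\dots,u_s)\mapsto[\langle u_a,u_b\rangle]$ identifies $(\Sph^{k-1})^s/O(k)$ with $\mathrm{Ell}_s$, and a tuple whose image has rank $\rho$ has stabilizer isomorphic to $O(k-\rho)$. This defines $\kappa$. An equivariant bijection preserves stabilizers, and the Lie groups $O(0),O(1),O(2),\dots$ are pairwise nonisomorphic. The rank formula follows from Lemma~\ref{lem:gram}.
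\end{proof}

For instance, under these hypotheses the classes of factors with $r+2$ rows form the space $(\Sph^1)^s/O(2)$, which is an $(s-1)$-dimensional torus modulo inversion. We next allow repeated eigenvalues.

\begin{cor}\label{cor:det}
Let $Q$ be as in Theorem~\ref{thm:main}, regular and of size $n\times n$. Suppose that each $z_j$ has geometric multiplicity one, and let $\ell_j$ be its algebraic multiplicity. Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\cF_k(Q)\cong\cF_k(\det Q)$ for every $k\ge0$.
\item There is a homeomorphism $\Gram(Q)\to\Gram(\det Q)$ that lowers every rank by $n-1$.
\item $Q$ has exactly $\big\lceil\frac12\prod_{j=1}^s(\ell_j+1)\big\rceil$ equivalence classes of factors with $n+1$ rows.
\end{enumerate}
\end{cor}
\begin{proof}
Both $Q$ and $\det Q$ have the lists $\lambda^j=(\ell_j)$, which gives (i). Part (ii) follows by taking $k$ large and comparing stabilizers, as in the previous proof. By Lemma~\ref{lem:local}(iii), $\cF_1(Q)$ has $\prod_j(\ell_j+1)$ points. The action of $O(1)$ has one fixed point if all $\ell_j$ are even and none otherwise. Counting orbits gives (iii).
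\end{proof}

\section{Connectivity of the Space of Factors}\label{sec:conn}

For general $\lambda$, we study $\Sigma_k(\lambda)$ by showing that it has the homotopy type of an open subset of an affine space. Put $D=D_\lambda$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$, and write $f^\Lambda=\diag(f^{\lambda_1},\dots,f^{\lambda_p})$ for a scalar $f$.

\begin{defn}
Let $\cG$ be the space of real $(p+k)\times p$ matrix polynomials whose $j$th column has degree at most $\lambda_j$. For $G\in\cG$, let $G(\infty)=\lim_{x\to\infty}G(x)x^{-\Lambda}$. Define
$$\cE=\{G\in\cG:\rank G(x)=p\text{ for all }x\in\RR\cup\{\infty\}\},\qquad\cZ=\{G\in\cG:G^TG=D\}.$$
\end{defn}

The set $\cE$ is open. The set $\cZ\subset\cE$ is compact and consists of all factors of $D$ with $p+k$ rows. For $p=1$, $\cE$ is a space of tuples of polynomials without common real roots, of the kind studied by Mostovoy \cite{Mostovoy}. We first show that a variation of $G^TG$ lifts to a variation of $G$ as soon as it lifts locally.

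\begin{lem}\label{lem:lift}
Let $G\in\cE$ and $Q=G^TG$. Let $\dot Q$ be a real symmetric matrix polynomial such that $x^{-\Lambda}\dot Qx^{-\Lambda}$ is bounded at infinity. Suppose that
\begin{equation}\label{eq:lift}
G^TE+E^TG=\dot Q
\end{equation}
has a holomorphic solution $E_z$ near each root $z$ of $\det Q$. Then it has a solution in $\cG$.
\end{lem}
\begin{proof}
The rational function $E_\infty=\frac12GQ^{-1}\dot Q$ solves \eqref{eq:lift}. Since $G(\infty)$ has rank $p$, the function $E_\infty x^{-\Lambda}$ is bounded at infinity. Near a root $z$ put $J=E_z-E_\infty$, so that $G^TJ$ is skew-symmetric. With $G^+=Q^{-1}G^T$, the meromorphic function
$$\Omega_z=JG^+-(JG^+)^T-(G^+)^TG^TJG^+$$
is skew-symmetric and satisfies $\Omega_zG=J$. Let $\Omega$ be the sum, over all roots $z$, of the principal part of $\Omega_z$ at $z$. Then $\Omega$ is rational, skew-symmetric and zero at infinity. Hence $E=E_\infty+\Omega G$ solves \eqref{eq:lift}, and $Ex^{-\Lambda}$ is bounded at infinity. Near each root $z$, the function $E=E_z+(\Omega-\Omega_z)G$ is holomorphic. So $E$ is a polynomial with the required column degrees, and the real parts of its coefficients give a solution in $\cG$.
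\end{proof}

We use the matrix Fej\'er--Riesz theorem on the circle \cite{Rosenblatt,DR}. It states that a matrix Laurent polynomial that is positive definite for $|\zeta|=1$ equals $a(\zeta)^*a(\zeta)$ there, for a square matrix polynomial $a$ that is invertible for $|\zeta|\le1$.

\begin{prop}\label{prop:retract}
The set $\cZ$ is a deformation retract of $\cE$.
\end{prop}
\begin{proof}
Identify $\RR\cup\{\infty\}$ with the unit circle by $\zeta=e^{i\theta}=(x-i)/(x+i)$, and write $\langle f\rangle$ for the mean of $f$ over $\theta$. For $G\in\cE$ and $Q=G^TG$, define
$$\tau=\tr(D^{-1}Q),\qquad u=\log\det(D^{-1}Q),\qquad\varphi(G)=\langle\tau-p-u\rangle+\langle(du/d\theta)^2\rangle.$$
Both $\tau$ and $e^u$ are positive trigonometric polynomials whose coefficients are polynomial in $G$. So $\varphi$ is smooth on $\cE$. Pointwise, $\tau-p-u$ is the sum of $\mu-1-\log\mu$ over the eigenvalues $\mu>0$ of $D^{-1}Q$. Hence $\varphi\ge0$, with zero set $\cZ$.

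\emph{Step 1: the sets $\{\varphi\le c\}$ are compact.}
Since $\mu-1-\log\mu\ge\mu/2-1$, on such a set we have $\langle\tau\rangle\le2(c+p)$. As $\langle\tau\rangle$ is a positive definite quadratic form in $G$, the set is bounded. Also $\langle u\rangle\ge-c-p$ and $\langle(du/d\theta)^2\rangle\le c$, so $u\ge-c-p-2\pi\sqrt c$ on the whole circle. Therefore the closure of the set in $\cG$ lies in $\cE$, and the set is compact.

\emph{Step 2: a direction in which $\varphi$ does not decrease.}
Fix $G\in\cE$. The function $\widehat Q=(x-i)^{-\Lambda}Q(x+i)^{-\Lambda}$ is a Laurent polynomial in $\zeta$ that is positive definite on the circle. Let $a(\zeta)=\sum_ja_j\zeta^j$ be its Fej\'er--Riesz factor. Column $l$ of $\widehat Q$ has a pole of order at most $\lambda_l$ at $\zeta=\infty$. Since $a(\zeta)=(a(1/\bar\zeta)^*)^{-1}\widehat Q(\zeta)$ and $a_0$ is invertible, column $l$ of $a$ has degree at most $\lambda_l$. The same holds for $\dot a=\zeta\,da/d\zeta$. Thus
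$$T=a(\zeta)(x+i)^\Lambda\qquad\text{and}\qquad\dot T=\dot a(\zeta)(x+i)^\Lambda$$
are polynomials in $x$ with column degrees at most $\lambda_l$. Write $T^\sharp(x)=T(\bar x)^*$. Then $Q=T^\sharp T$, and $T^\sharp$ is invertible in the lower half-plane. Set
$$\Xi=T^\sharp\dot T+\dot T^\sharp T,\qquad\dot Q=\tfrac12(\Xi+\Xi^T).$$
As $\Xi$ is Hermitian on $\RR$, the polynomial $\dot Q$ is real and symmetric. It satisfies the growth condition of Lemma~\ref{lem:lift}.

We check the local condition. Let a prime denote $d/dx$. We have $\zeta\,d/d\zeta=v\,d/dx$ with $v=(1+x^2)/(2i)$, so $\dot T=vT'+TB_2$ with $B_2=-\frac{x-i}{2i}\Lambda$. It follows that
$$\Xi=vQ'+B_1Q+QB_2,\qquad B_1=\big(\dot T^\sharp-v(T^\sharp)'\big)(T^\sharp)^{-1}.$$
Hence $\dot Q=vQ'+B^TQ+QB$, where $B=\frac12(B_1^T+B_2)$ is holomorphic in the lower half-plane. There, $E=vG'+GB$ solves \eqref{eq:lift}. In the upper half-plane $\overline{E(\bar x)}$ is a solution, and $\det Q$ has no real roots. Lemma~\ref{lem:lift} gives $\dot G\in\cG$ with $G^T\dot G+\dot G^TG=\dot Q$.

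Near the closed unit disk, write $\log\det a=\sum_{j\ge0}c_j\zeta^j$. On the circle, $u=2\re\sum_jc_j\zeta^j$. Since $D$ and $Q$ are symmetric, the derivatives of $\tau$ and $u$ in the direction $\dot G$ are
$$\dot\tau=\tr(D^{-1}\Xi)=2\re\tr(a^*\dot a),\qquad
\dot u=\tr(Q^{-1}\Xi)=2\re\tr(a^{-1}\dot a)=2\re\sum_jjc_j\zeta^j.$$
In particular $\langle\dot u\rangle=0$, and Parseval's identity gives
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\varphi(G+t\dot G)\Big|_{t=0}=2\sum_jj\tr(a_j^*a_j)+4\sum_jj^3|c_j|^2.
\end{equation}

\emph{Step 3: all critical points of $\varphi$ lie in $\cZ$.}
At a critical point, \eqref{eq:derivative} shows that $a$ is constant. So $Q=(x-i)^\Lambda\Gamma(x+i)^\Lambda$ with $\Gamma>0$ constant. Since the entries of $Q$ are real polynomials, $\Gamma$ is real and $\Gamma_{jl}=0$ unless $\lambda_j=\lambda_l$. Hence $G_t=G(I+t(\Gamma-I))$ lies in $\cG$, and $D^{-1}G_t^TG_t=\Gamma(I+t(\Gamma-I))^2$ does not depend on $x$. The derivative of $\varphi(G_t)$ at $t=0$ is $2\tr\big((\Gamma-I)^2\big)$. Therefore $\Gamma=I$ and $Q=D$.

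\emph{Step 4: the retraction.}
If $\cE$ is nonempty, then $\varphi$ attains its minimum by Step 1, so $\cZ$ is nonempty by Step 3. For any $\eta>0$, follow the field $-\nabla\varphi/\|\nabla\varphi\|^2$ from $G$ for the time $\max\{\varphi(G)-\eta,0\}$. By Steps 1 and 3, this is a deformation retraction of $\cE$ onto $\{\varphi\le\eta\}$. The compact algebraic set $\cZ$ is triangulable \cite[Theorem 9.2.1]{BCR}, so there is a retraction $\rho$ of a neighborhood of $\cZ$ onto $\cZ$. For small $\eta$, the set $\{\varphi\le\eta\}$ lies in this neighborhood, and the segment from each of its points $G$ to $\rho(G)$ lies in $\cE$. Moving along these segments finishes the deformation.
\end{proof}

Recall that a nonempty space is $j$-connected, for $j\ge0$, if it is path connected and its homotopy groups vanish in degrees $1,\dots,j$.

\begin{thm}\label{thm:conn}
Let $Q$ be as in Theorem~\ref{thm:main}, of rank $r$, and let $k\ge2$. Then $\cF_k(Q)$ is $(k-2)$-connected, and so is the set of all factors of $Q$ with $r+k$ rows.
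\end{thm}
\begin{proof}
Fix $\lambda$. Evaluation at $0$ maps $\cE$ to the space of $(p+k)\times p$ matrices of rank $p$, and it maps $\cZ$ to the Stiefel manifold of matrices with orthonormal columns. These maps are equivariant for $GL(p+k,\RR)$ and $O(p+k)$, respectively, and these groups act transitively on the targets. So both maps are fiber bundles. The inclusion of the bases is a homotopy equivalence by polar decomposition, and the inclusion of the total spaces is one by Proposition~\ref{prop:retract}. Hence the inclusion of the fibers,
$$\Sigma_k(\lambda)\subset\cE\cap\cG_0,\qquad\cG_0=\left\{G\in\cG:G(0)=\begin{bmatrix}I\\0\end{bmatrix}\right\},$$
is a weak homotopy equivalence.

Since all $\lambda_j\ge1$, evaluation at any nonzero $x\in\RR\cup\{\infty\}$ maps the affine space $\cG_0$ onto $\RR^{(p+k)\times p}$. The matrices of rank less than $p$ have codimension $k+1$ there. As $x$ ranges over a one-dimensional set, $\cG_0\setminus\cE$ is a closed semialgebraic set of codimension at least $k$. By general position, every map of a sphere of dimension at most $k-2$ into $\cE\cap\cG_0$ extends to a disk that misses this set. Thus $\Sigma_k(\lambda)$ is $(k-2)$-connected, and by Theorem~\ref{thm:main} so is $\cF_k(Q)$.

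Finally, every factor with $r+k$ rows satisfies $G(x_0)=VC$ for a unique $(r+k)\times r$ matrix $V$ with orthonormal columns. The map $G\mapsto V$ is $O(r+k)$-equivariant, so it is a fiber bundle with fiber $\cF_k(Q)$. Its base is a $(k-1)$-connected Stiefel manifold, and the exact homotopy sequence gives the last claim.
\end{proof}

The bound for $\cF_k(Q)$ is sharp, since the product of spheres in Corollary~\ref{cor:elliptope} is not $(k-1)$-connected. The same corollary shows that, for $s\ge2$ pairs of simple non-real eigenvalues, the factors with $r+1$ rows form a disconnected set.

\section{Examples}\label{sec:examples}

We close with three examples. In the first the determinant is a square, as in \cite{GW}. The other two show limits of Corollaries~\ref{cor:det} and~\ref{cor:elliptope}.

\begin{example}
The matrix polynomial
$$Q(x)=\begin{bmatrix}2x^2+2x+1&x^2+2x\\x^2+2x&13x^2+4x+1\end{bmatrix},\qquad\det Q=(5x^2+3x+1)^2,$$
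is taken from \cite[Section 6.1]{GW}. Its entries have no common root, so $s=1$ and $\lambda^1=(2)$. For $X=\left[\begin{smallmatrix}0&y\\-y&0\end{smallmatrix}\right]$ we compute
$$\cR(X)=(2-y)\begin{bmatrix}y&-1\\-1&y+4\end{bmatrix}.$$
Thus $\Gram(Q)$ is the interval $\sqrt5-2\le y\le2$. The right endpoint has rank $2$ and is the square factor found in \cite{GW}. The left endpoint has rank $3$, and the interior points have rank $4$. There are two classes of factors with three rows, as Corollary~\ref{cor:det}(iii) predicts.

For $k\ge1$, the space $\cF_k(Q)\cong\Sigma_k((2))$ can be described completely. The normalized factors of $(1+x^2)^2$ are the columns $\left[\begin{smallmatrix}1+\gamma x^2\\xb+x^2c\end{smallmatrix}\right]$ with $\gamma\in\RR$, $b,c\in\RR^k$ and
$$\|b\|^2=2-2\gamma,\qquad\langle b,c\rangle=0,\qquad\|c\|^2=1-\gamma^2.$$
For $u,v\in\Sph^{k-1}$, a solution is $\gamma=-\langle u,v\rangle$, $b=u+v$, $c=\frac12\|u+v\|(u-v)$. Each solution with $b\ne0$ arises exactly once, from $u,v=b/2\pm c/\|b\|$. The only solution with $b=0$ arises from all pairs $(u,-u)$. Hence $\Sigma_k((2))$ is homeomorphic to $\Sph^{k-1}\times\Sph^{k-1}$ with the set $\{(u,-u)\}$ collapsed to a point. That point is the square factor.
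\end{example}

\begin{example}
Let $Q=(1+x^2)I_2$, so that the eigenvalue $i$ has geometric multiplicity two. With $X$ as above, $\cR(X)=(1-y^2)I_2$. The values $y=\pm1$ give two classes of square factors, whereas $\det Q=(1+x^2)^2$ has only one. So the hypothesis on geometric multiplicities cannot be dropped from Corollary~\ref{cor:det}.
\end{example}

\begin{example}
Let $Q$ be a positive scalar polynomial of degree six with distinct roots. By Corollary~\ref{cor:elliptope}, $\Gram(Q)$ is homeomorphic to $\mathrm{Ell}_3$. Its four points of rank two correspond to the four vertices of $\mathrm{Ell}_3$, and its other boundary points have rank three. This agrees with \cite[Proposition 6.3]{Scheiderer}, which also shows that $\Gram(Q)$ has no edges. Since $\mathrm{Ell}_3$ has six edges, the homeomorphism in Corollary~\ref{cor:elliptope} cannot in general be chosen affine.
\end{example}

\end{document}
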